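# Sparse Gradients for Smoothed Max-Margin Losses via Random Label Offsets, with a Matching Lower Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search-based training relies on a smoothed max-margin loss being computable from a few top scores. We ask how few. Consider $K$ labels whose weight rows and feature vectors lie in the unit ball of $\mathbb R^D$. Let $\varepsilon\le 1$ be the smoothing error, and put $\ell=\ln(3+K\varepsilon^2)$.

We add one random offset to each label's score before smoothing. For any weight matrix fixed independently of the offsets, with high probability the exact gradient has $O(|\mathcal P|+\ell^2/\varepsilon^2)$ nonzero entries at every feature vector simultaneously. Here $\mathcal P$ is the set of positive labels.

For $\varepsilon\le1/20$, $K\ge5/\varepsilon^2$ and $D\ge C\ell^3/\varepsilon^2$, the order $\ell^2/\varepsilon^2$ is optimal among all convex differentiable surrogates. This holds even if the surrogate depends on the weights and gradient entries of total mass $1/50$ may be discarded.

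## FIELD

This paper concerns loss functions for large output spaces, specifically the number of labels that must be retrieved to evaluate a smooth loss and its gradient.

## BACKGROUND

Kale et al. [1] evaluate losses using Maximum Inner Product Search (MIPS) and message passing; see also [2]. Their method asks three things of the loss. The decomposition needs convexity, the convergence proof needs smoothness, and the sublinear cost needs a gradient that is sparse or concentrated on few labels.

To obtain all three, they apply Nesterov smoothing to the max-margin loss and remark that a few top scores still suffice. They give no bound on that number. For their smoothing it can be $K$: when all scores tie, every label receives gradient. We ask what the best smoothing can guarantee.

## SUMMARY

Let $s^*(K,D,\varepsilon)$ be the best worst-case gradient sparsity of a convex differentiable surrogate with error $\varepsilon$, for one positive label and vectors in the unit ball. Section 1 gives the formal definition. For $\varepsilon\le1/20$ we prove the following, where $c$ and $C$ denote positive absolute constants throughout.

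| Dimension | $s^*(K,D,\varepsilon)$ |
|---|---|
| $D\le \ell/\varepsilon^2$ | $\Theta(\min\{K,D\})$ |
| $D\ge C\ell^3/\varepsilon^2$ | $\Theta(\min\{K,\ell^2/\varepsilon^2\})$ |
| in between | $\min\{K,D,\ell^2/\varepsilon^2\}$, up to a factor $O(\ell)$ |

The bound $O(\ell^2/\varepsilon^2)$ is attained by the smoothing of [1] with random offsets. Its gradient remains $O(1/\varepsilon)$-Lipschitz, and the search index gains one coordinate. Dimension counting gives a lower bound of only $\ell/\varepsilon^2$. Our main lower bound shows that the second logarithm is also necessary.

## DETAILED DESCRIPTION

One line of earlier work smooths the maximum deterministically. Quadratic smoothing [3] yields sparsemax [4]. Epasto et al. [5] study trade-offs between approximation and smoothness, including maps supported on nearly maximal coordinates. These results do not limit how many coordinates are nearly maximal. PD-Sparse [6] bounds the average number of active labels at the training optimum, rather than at every query. Generic offsets limit ties to $D+1$ labels, but give no control of the smoothness constant.

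A second line uses randomness to estimate a dense quantity. Mussmann and Ermon [7] append Gumbel variables to a MIPS index in order to sample from a softmax, and we borrow that device. Zharkov et al. [8] study how many retrieved vectors are needed to estimate attention. Our object is the exact gradient of one fixed smooth function at all queries. We know of no earlier bound for it that is independent of $D$ and polylogarithmic in $K$.

Our upper bound uses the Gaussian change of measure from PAC-Bayesian margin theory [9]. The lower bound combines a standard sparse-recovery estimate [10], a shifted entropy of the kind used in online optimization [11], and the classical halving adversary from prediction with experts.

### 1. Problem Setup

Let $K\ge2$ and $0<\varepsilon\le1$. Scores are $z=W\phi$, where the rows $w_k$ of $W\in\mathbb R^{K\times D}$ have norm at most 1. Unmarked norms are Euclidean.

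Partition the labels into nonempty sets $\mathcal P$ (positive) and $\mathcal N$ (negative), and put
$$\mathcal C=\Big\{\alpha:\ \alpha_{\mathcal N}\ge0,\ \alpha_{\mathcal P}\le0,\ \sum_{k\in\mathcal N}\alpha_k=-\sum_{k\in\mathcal P}\alpha_k\le1\Big\}.$$
The max-margin loss and its smoothing are
$$L(z)=\Big[1+\max_{k\in\mathcal N}z_k-\min_{k\in\mathcal P}z_k\Big]_+=\max_{\alpha\in\mathcal C}\langle\alpha,z+\mathbf 1_{\mathcal N}\rangle,$$
$$L_\mu(z)=\max_{\alpha\in\mathcal C}\ \langle\alpha,z+\mathbf 1_{\mathcal N}\rangle-\frac\mu2\|\alpha\|^2.\tag{1}$$
The function $L_\mu$ is convex and $1/\mu$-smooth, its gradient is the maximizer in (1), and $L-\mu\le L_\mu\le L$.

An **$\varepsilon$-surrogate** is any convex differentiable $F:\mathbb R^K\to\mathbb R$ with $|F-L|\le\varepsilon$ everywhere. Taking $\mathcal P=\{K\}$, define
$$s^*(K,D,\varepsilon)=\max_W\ \min_F\ \max_{\|\phi\|\le1}\ \|\nabla F(W\phi)\|_0 ,$$
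where $F$ ranges over $\varepsilon$-surrogates and may depend on $W$.

#### 1.1 Exact Evaluation via Search

Suppose $\alpha=\nabla L_\mu(y)$ is nonzero. With $\alpha_{\mathcal P}$ held fixed, (1) is a projection onto a scaled simplex. Hence, for some threshold $\vartheta$,
$$\alpha_k=(y_k-\vartheta)_+/\mu\quad(k\in\mathcal N),\qquad 0<\max_{k\in\mathcal N}y_k-\vartheta\le\mu.\tag{2}$$
The active negative labels are therefore those with the highest scores.

> **Algorithm 1: Loss and Gradient via Search with Offsets**
>
> **input** A sample $(\phi,\mathcal P)$, a budget $s$, and a MIPS index on the vectors $(w_k,b_k)$.
>
> 1. Query the index with $(\phi,1)$, and let $\mathcal S$ be the top $s$ labels.
> 2. Solve (1) at $y=W\phi+b$, with $\alpha$ restricted to $\mathcal S\cup\mathcal P$.
> 3. Return the value and the maximizer.

If $|\mathcal P\cup\operatorname{supp}\nabla L_\mu(y)|\le s$ and the search is exact, then the output is exact.

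### 2. Random Label Offsets

Fix $h\ge1$ and draw independent exponential variables $E_1,\dots,E_K$ of mean 1. Set
$$\mu=\frac\varepsilon2,\qquad\sigma=\frac{\varepsilon}{2h},\qquad b_k=\sigma\min\{E_k,h\},\qquad F(z)=L_\mu(z+b).\tag{3}$$
The offsets lie in $[0,\varepsilon/2]$, so they change $L$ by at most $\varepsilon/2$. Thus $F$ is always a $2/\varepsilon$-smooth $\varepsilon$-surrogate.

**Theorem 1 (Uniform Sparsity).** *Fix $W$, $R\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\|\phi\|\le R$ and all $\mathcal P$,*
$$|\mathcal P\cup\operatorname{supp}\nabla F(W\phi)|\le C\left(|\mathcal P|+h+Ke^{-h}+D\ln\Big(1+\frac{R^2}{\sigma^2D}\Big)+\ln\frac1\delta\right).$$
*For $h=\ell$, this is $O(|\mathcal P|+R^2\ell^2/\varepsilon^2+\ln(1/\delta))$.*

#### 2.1 Sparsity Analysis

We first show that lowering a threshold slightly cannot admit many new labels, whatever the query.

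**Lemma 2.** *Fix $\tau\in\mathbb R$ and $\rho>0$. Define*
$$Q_\phi(\tau)=|\{k:\langle w_k,\phi\rangle+E_k>\tau\}|,\qquad\kappa=\tfrac D2\ln(1+\rho^2/D).$$
*With probability at least $1-\delta$, every $\|\phi\|\le\rho$ satisfies*
$$Q_\phi(\tau)\le C\big(Q_\phi(\tau+2)+\kappa+\ln(1/\delta)\big).$$

**Proof.** Put
$$g(y)=\min\{e^{2y},1\},\qquad\gamma=e^{-7}/8,\qquad f(y)=\gamma g(y)-\mathbf 1[y>7].$$
Then $e^{f(y)}\le1+2\gamma g(y)-\frac12\mathbf 1[y>7]$. Since $\int g(y)e^{-y}dy=2$, every real $x$ satisfies
$$\mathbb E\,g(x+E_k)\le2\min\{1,e^x\},\qquad\Pr[x+E_k>7]\ge e^{-7}\min\{1,e^x\}.$$
It follows that $\mathbb E\,e^{f(x+E_k)}\le1$. By independence,
$$X(\phi)=\sum_kf(\langle w_k,\phi\rangle+E_k-\tau)$$
satisfies $\mathbb E\,e^{X(\phi)}\le1$ for each fixed $\phi$.

Let $\pi=N(0,(1+\rho^2/D)I)$. By Markov's inequality, $\int e^Xd\pi\le1/\delta$ with probability at least $1-\delta$. For $\|\phi\|\le\rho$ we have $\mathrm{KL}(N(\phi,I)\,\|\,\pi)\le\kappa$. On this event, the Donsker–Varadhan inequality therefore gives, for all such $\phi$,
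$$\mathbb E_{\xi\sim N(0,I)}X(\phi+\xi)\le\kappa+\ln(1/\delta).\tag{4}$$

Each $\zeta=\langle w_k,\xi\rangle$ is a centered Gaussian of variance at most 1. Since $g$ is nonnegative and nondecreasing, $\mathbb E\,g(y+\zeta)\ge g(y)/2$. For $y\le2$, a Chernoff bound gives
$$\Pr[y+\zeta>7]\le e^{5(y-7)+25/2}\le e^{-25/2}g(y)\le\gamma g(y)/4.$$
So $\mathbb E f(y+\zeta)\ge\gamma g(y)/4$ when $y\le2$, and $\mathbb Ef(y+\zeta)\ge-1$ always. The left side of (4) is thus at least
$$\tfrac\gamma4\big(Q_\phi(\tau)-Q_\phi(\tau+2)\big)-Q_\phi(\tau+2).$$
Rearranging proves the lemma. ∎

**Proof of Theorem 1.** Let $\rho=R/\sigma\ge2$. Apply Lemma 2 at every integer threshold in $[-2\rho,2\rho]$, each with failure probability $\delta/(10\rho)$. The additional term $\ln(10\rho)$ is $O(\kappa)$, because $\kappa\ge\frac12\ln(1+\rho^2)$.

Let $Z=\{k:E_k>h\}$. Since $\mathbb E\,e^{|Z|}\le\exp(2Ke^{-h})$, we have $|Z|\le2Ke^{-h}+\ln(2/\delta)$ except with probability $\delta/2$. Assume all these events hold.

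Take $y=W\phi+b$ with nonzero gradient. Let $\vartheta$ be its threshold in (2), and put $j=\lfloor\vartheta/\sigma\rfloor$. Since $|\vartheta|\le R+1/2$, we have $|j|\le2\rho$. Every active negative label is counted by $Q_{\phi/\sigma}(j)$.

A label counted by $Q_{\phi/\sigma}(j+2)$ and lying outside $\mathcal P\cup Z$ has $y_k>\vartheta+\sigma$. Its gradient entry then exceeds $\sigma/\mu=1/h$. The entries on negative labels sum to at most 1, so
$$Q_{\phi/\sigma}(j+2)\le|\mathcal P|+|Z|+h.$$
Lemma 2 gives the first bound. For $h=\ell$, use $Ke^{-\ell}\le\varepsilon^{-2}$ and $\ln(1+x)\le x$. ∎

### 3. Lower Bounds

Throughout this section $\mathcal P=\{K\}$ and $w_K=0$. Given an $\varepsilon$-surrogate $F$, put $G(z)=F(z,0)-1$ for $z\in\mathbb R^{K-1}$. Then
$$|G(z)-\max_kz_k|\le\varepsilon\ \text{ on }[-1,1]^{K-1},\qquad\nabla G\ge0,\qquad\|\nabla G\|_1\le1.\tag{5}$$
To see the last two properties, note that convexity gives, for every point $y$ and direction $v$,
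$$\langle\nabla F(y),v\rangle\le\lim_{t\to\infty}F(y+tv)/t=\max_{\alpha\in\mathcal C}\langle\alpha,v\rangle.$$
Hence $\nabla F(y)\in\mathcal C$.

**Theorem 3 (Both Logarithms Are Necessary).** *Suppose $\varepsilon\le1/20$, $K\ge5/\varepsilon^2$ and $D\ge C\ell^3/\varepsilon^2$. Let $s$ be an integer with $1\le s\le c\ell^2/\varepsilon^2$. There is a matrix $W$ with the following property. For every $\varepsilon$-surrogate $F$, there is a $\|\phi\|\le1$ at which the negative-label entries of $\nabla F(W\phi)$, excluding the $s$ largest, sum to more than $1/50$.*

The query will have two parts. One part pushes down the labels that currently carry the gradient. If gradients are concentrated on $s$ labels, this response makes the gradient stable under score changes of order $1/\sqrt s$. The other part then reveals a winning group of labels one bit at a time, faster than a stable gradient can follow.

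#### 3.1 The Weight Matrix

Put $m=\lceil\varepsilon^{-2}\rceil$ and $n=\lfloor\log_2((K-1)/m)\rfloor$. Then $n\ge1$ and $n=\Theta(\ell)$. Choose $c$ small enough that
$$\sqrt s\le n/(7000\varepsilon).\tag{6}$$
Let $A\in\{\pm1\}^{(K-1)\times n}$ have rows $a_k$, with every sign pattern appearing at least $m$ times.

We use the restricted isometry theorem for random sign matrices [10, Chapter 9]. For $1\le k_0\le N$, there is a matrix $V\in\mathbb R^{N\times d}$ with unit rows and $d=O(k_0\ln(eN/k_0))$ such that
$$\tfrac56\|\eta\|^2\le\|V^\top\eta\|^2\le\tfrac76\|\eta\|^2\quad\text{for all $k_0$-sparse }\eta.\tag{7}$$
Take $N=K-1$ and $k_0=\max\{2s,m\}\le N$. Then $d=O(n^3/\varepsilon^2)$.

A standard consequence is that, for every $\eta$ and every set $S$ of $s$ indices,
$$4\sqrt s\,\|\eta_S\|\le8\sqrt s\,\|V^\top\eta\|+\|\eta_{\bar S}\|_1.\tag{8}$$
It suffices to check (8) when $S$ holds the entries of largest magnitude. Split the remaining indices, in decreasing order of magnitude, into blocks $S_1,S_2,\dots$ of size $s$, the last possibly smaller. Expanding $\langle V^\top\eta_S,V^\top\eta\rangle$ and applying (7) with polarization gives
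$$\tfrac56\|\eta_S\|\le\sqrt{7/6}\,\|V^\top\eta\|+\tfrac16\sum_j\|\eta_{S_j}\|.$$
The sum is at most $\|\eta\|_1/\sqrt s\le\|\eta_S\|+\|\eta_{\bar S}\|_1/\sqrt s$, and (8) follows.

Let $v_k$ be the rows of $V$. For $k<K$ define $w_k=(a_k/\sqrt{2n},\,v_k/\sqrt2)$, padded with zeros. Put $\lambda=10\varepsilon/n$. Whenever $\|x\|_\infty\le\lambda$ and $\|u\|\le1/2$, the query $\phi=(\sqrt{2n}\,x,\,-\sqrt2\,u)$ has norm at most 1. Its negative-label scores are $Ax-Vu$.

#### 3.2 Stability Analysis

Suppose, for a contradiction, that some $\varepsilon$-surrogate leaves mass at most $\delta_0=1/50$ outside its $s$ largest negative-label entries at every $\|\phi\|\le1$.

Set $\theta=1/(16\sqrt s)$. Let $\psi\ge0$ be the convex function with
$$\psi(0)=0,\qquad\psi'(t)=\tfrac1s\big(e^{t/\theta-1}-1\big)_+.$$
For $\|x\|_\infty\le\lambda$, define
$$M(x)=\min_{\|u\|\le1/2}\ G(Ax-Vu)+\sum_k\psi(\langle v_k,u\rangle).$$
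Choose a minimizer $u$ and write
$$t=Vu,\qquad p=\nabla G(Ax-t),\qquad q_k=\psi'(t_k).$$
Primed symbols refer to a second point $x'$. First-order optimality says that
$$\langle p-q,t\rangle=\max_{\|\tilde u\|\le1/2}\langle p-q,V\tilde u\rangle=\tfrac12\|V^\top(p-q)\|.\tag{9}$$
With $r(y)=\theta(1+\ln(1+sy))$, the definition of $q$ gives
$$t_k\le r(q_k),\quad\text{with equality if }q_k>0.\tag{10}$$

**Lemma 4.** *Under the supposition above, $\|p-q\|_1\le7.5\,\delta_0$.*

**Proof.** Let $\eta=p-q$, and let $S$ index the $s$ largest entries of $p$. Considering the two signs of $\eta_k$ in (10) shows that $\eta_kt_k\le\eta_kr(p_k)$.

On $S$, use $\ln(1+y)\le\sqrt y$ and $\|p\|_1\le1$ to obtain $\big(\sum_{k\in S}r(p_k)^2\big)^{1/2}\le2\theta\sqrt s$.

Outside $S$ we have $p_k\le1/s$, so $\theta\le r(p_k)\le2\theta$. Therefore
$$\eta_kr(p_k)\le2\theta p_k-\theta q_k\le3\theta p_k-\theta|\eta_k|.$$

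Substituting these bounds into (9) and dividing by $\theta$ gives
$$Y:=8\sqrt s\,\|V^\top\eta\|+\|\eta_{\bar S}\|_1\le2\sqrt s\,\|\eta_S\|+3\delta_0.$$
By (8), $\sqrt s\,\|\eta_S\|\le Y/4$. Hence $Y\le6\delta_0$, and $\|\eta\|_1\le Y/4+Y\le7.5\,\delta_0$. ∎

**Lemma 5.** *Under the same supposition, $\|A(x-x')\|_\infty<\theta/20$ implies $\|p-p'\|_1<1$.*

**Proof.** Suppose $\Delta=\|p-p'\|_1\ge1$. Monotonicity of $\nabla G$, followed by (9) at both points, gives
$$\Delta\,\|A(x-x')\|_\infty\ge\langle p-p',A(x-x')\rangle\ge\langle p-p',t-t'\rangle\ge\langle q-q',t-t'\rangle.$$
By (10), every coordinate satisfies
$$(q_k-q'_k)(t_k-t'_k)\ge\theta\,\frac{(q_k-q'_k)^2}{\max\{q_k,q'_k\}+1/s}.$$

Let $U$ be the union of the top-$s$ index sets of $p$ and $p'$. Lemma 4 yields
$$\|(q-q')_U\|_1\ge\Delta-17\delta_0\ge\Delta/2,\qquad\sum_{k\in U}\big(\max\{q_k,q'_k\}+1/s\big)\le4+15\delta_0\le5.$$
By Cauchy–Schwarz, $\langle q-q',t-t'\rangle\ge\theta\Delta^2/20$. Thus $\|A(x-x')\|_\infty\ge\theta/20$. ∎

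**Proof of Theorem 3.** The objective defining $M$ is jointly convex in $(x,u)$. Together with (9), this gives
$$M(x')\ge M(x)+\langle p,A(x'-x)\rangle.\tag{11}$$

Start at $x=0$, where $M(0)\le G(0)\le\varepsilon$, and fix the coordinates in order. At step $i$, let $x^\pm$ be obtained by setting $x_i=\pm\lambda$, with corresponding gradients $p^\pm$. By (6),
$$\|A(x^+-x^-)\|_\infty=2\lambda\le\frac1{350\sqrt s}<\frac\theta{20}.$$
Lemma 5 gives $\|p^+-p^-\|_1<1$. Applying (11) at $x^+$ and at $x^-$, we get
$$M(x^+)+M(x^-)\le2M(x)+\lambda\|p^+-p^-\|_1\le2M(x)+\lambda.$$
Choose a sign that increases $M$ by at most $\lambda/2$. After $n$ steps we have $x\in\{\pm\lambda\}^n$ and $M(x)\le\varepsilon+n\lambda/2=6\varepsilon$.

Now take $m$ labels with $a_k=x/\lambda$. Each has $(Ax)_k=10\varepsilon$. By (7), their average value of $t_k$ is at most $\frac12\sqrt{7/(6m)}\le\varepsilon$. One of them therefore has score at least $9\varepsilon$. By (5) and $\psi\ge0$, we obtain $M(x)\ge8\varepsilon$, a contradiction. ∎

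#### 3.3 Lower Dimensions

**Theorem 6.** *For $\varepsilon\le1/20$ and all $K\ge2$, $D\ge1$,*
$$c\min\{K,D,\ell/\varepsilon^2\}\le s^*(K,D,\varepsilon)\le\min\{K,\ D+2,\ C\ell^2/\varepsilon^2\}.$$

**Proof.** *Upper bound.* The bound $K$ is trivial, and Theorem 1 gives the last bound. For $D+2$, choose $b\in[0,\varepsilon/2]^K$ generically. For every set $T$ of $D+2$ labels, $b_T$ then lies outside the span of $\mathbf 1$ and the columns of $W_T$. Take $\mu\le\varepsilon/2$ smaller than all the resulting $\ell_\infty$ distances. By (2), $L_\mu(z+b)$ has at most $D+1$ active negative labels at any $z=W\phi$.

*Lower bound.* Clearly $s^*\ge1$, so assume $K\ge6$. Put
$$m=\big\lfloor\min\{(4\varepsilon)^{-2},D,(K-1)/5\}\big\rfloor,\qquad n=\big\lfloor\min\{D/m,\log_5((K-1)/m)\}\big\rfloor.$$
Both are at least 1. If the first minimum is attained by its second or third term, then $m=\Omega(\min\{K,D\})$. Otherwise $m=\Theta(\varepsilon^{-2})$ and $mn=\Omega(\min\{D,\ell/\varepsilon^2\})$. It therefore suffices to prove $s^*\ge mn$.

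Split $\mathbb R^{mn}$ into $m$ blocks of dimension $n$. In each block take a $1/2$-net of the unit sphere with at most $5^n$ points. Use these as negative rows, and set all other rows to zero.

Every unit $\phi\in\mathbb R^{mn}$ has a score of at least $7/(8\sqrt m)\ge3.5\varepsilon$. Thus $f(\phi)=G(W_{\mathcal N}\phi)$ is at least $2.5\varepsilon$ on the unit sphere, while $f(0)\le\varepsilon$. For every $\|v\|\le\varepsilon$, the function $f-\langle v,\cdot\rangle$ consequently has an interior minimizer on the unit ball. At that point $v=W_{\mathcal N}^\top\nabla G$.

If every gradient had fewer than $mn$ nonzero entries, finitely many proper subspaces would cover a ball in $\mathbb R^{mn}$. This is impossible. ∎

Theorems 3 and 6 give the table in the Summary. When $K<5/\varepsilon^2$ we have $\ell=\Theta(1)$, and Theorem 6 is already tight.

### 4. Practical Considerations

**Updates of the Weights.** Training makes the weights depend on the offsets. Because Theorem 1 has a dimension-free form, it tolerates bounded updates of any kind.

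Fix a reference matrix $W$ and $\rho>0$. For $\|W'-W\|_{\rm op}\le\rho$ and $\|\phi\|\le1$, the scores $W'\phi$ are the inner products of
$$\frac{(w_k,\sqrt\rho\,\mathbf e_k)}{\sqrt{1+\rho}}\qquad\text{with}\qquad\sqrt{1+\rho}\,\Big(\phi,\frac{(W'-W)\phi}{\sqrt\rho}\Big).$$
The first vectors are fixed and have norm at most 1. The second has norm at most $1+\rho$. With probability $1-\delta$, the sparsity is therefore $O(|\mathcal P|+(1+\rho)^2\ell^2/\varepsilon^2+\ln(1/\delta))$ for all such $W'$ and $\phi$ at once.

Some restriction on the updates is necessary. Fix any $\varepsilon$-surrogate with $\varepsilon<1/2$, and choose $0<\gamma<(1-2\varepsilon)/K$. Minimize $G(z)-\gamma\sum_kz_k$ over $[-1,1]^{K-1}$. Comparison with $z=0$ shows that no coordinate of a minimizer equals 1. Every partial derivative of $G$ there is consequently at least $\gamma$. A one-column weight matrix realizes this fully dense gradient.

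**Adaptive MIPS Queries.** A guarantee for all queries allows an optimizer to reuse one index. The same offsets also give a sparse replacement for log-sum-exp with the same order of smoothness in $\phi$.

**Proposition 7.** *Fix $W$ with $K\ge3$. Draw $b$ as in (3) with $h=\ln K$, put $s=\min\{K-1,\sigma^{-2}\}$, and define*
$$H(z)=\max_{p\ge0,\ \sum_kp_k=1}\ \langle p,z+b\rangle-\sigma\sum_k\int_0^{p_k}\ln(1+sy)\,dy.$$
*Then $|H(z)-\max_kz_k|\le\varepsilon/2$. With probability at least $1-1/K$, on the unit ball $\nabla H(W\phi)$ has $O(s)$ nonzero entries and $\phi\mapsto H(W\phi)$ is $O(\ln K/\varepsilon)$-smooth.*

**Proof.** The offsets and the regularizer both lie in $[0,\varepsilon/2]$, which gives the error bound.

For $\|\phi\|\le1$, the maximizer is $p_k=(e^{(z_k+b_k-\vartheta)/\sigma}-1)_+/s$ for some $|\vartheta|\le3/2$. Fewer than $s$ labels have $z_k+b_k>\vartheta+\sigma$. The proof of Theorem 1, with $R=1$ and $\delta=1/K$, now bounds the support by $O(\min\{K,\sigma^{-2}\})=O(s)$.

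For two queries, the optimality conditions and Cauchy–Schwarz over the union of the supports give
$$\langle p-p',W(\phi-\phi')\rangle\ge\sigma\sum_k\frac{(p_k-p'_k)^2}{\max\{p_k,p'_k\}+1/s}\ge c\sigma\|p-p'\|_1^2.$$
Hence $\|W^\top(p-p')\|\le\|p-p'\|_1\le\|\phi-\phi'\|/(c\sigma)$. ∎

Nesterov's method [3] minimizes a $\beta$-smooth convex function on the unit ball to accuracy $\varepsilon$ in $O(\sqrt{\beta/\varepsilon})$ gradient calls. It therefore minimizes $\max_k\langle w_k,\phi\rangle$ over the ball to accuracy $O(\varepsilon)$ using $O(\sqrt{\ln K}/\varepsilon)$ exact searches of one static index. Each search returns $O(\ln^2K/\varepsilon^2)$ labels.

**Scope.** These bounds count retrieved labels and do not bound the time spent inside a MIPS index. The constants are large and have not been optimized. For $\ell/\varepsilon^2<D<C\ell^3/\varepsilon^2$, the factor $O(\ell)$ between the upper and lower bounds remains open.
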